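\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\Sset}{\mathcal{S}}
\newcommand{\Aset}{\mathcal{A}}
\newcommand{\Cset}{\mathcal{C}}
\newcommand{\Qset}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hel}{\mathsf{h}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dmax}{\delta_{\max}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\par\nopagebreak}

\title{Learning Chance-Constrained MDPs:\\
Short Proofs with a One-Step Hellinger Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
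\maketitle

\begin{abstract}
Chance-constrained MDPs (CCMDPs) limit the probability that the cumulative cost
of a trajectory exceeds a budget. Lu and Yi recently determined their sample
complexity under bounded successor support, up to logarithmic factors, through
an upper bound for Bellman-certified learning and a matching lower bound. We give
simpler, self-contained proofs of both bounds at full strength. The common tool
is a consequence of Cauchy--Schwarz: averaging two tables increases their squared
Hellinger distance by at most that between the weights. For the upper bound, one
induction with this inequality replaces the comparison of trajectory laws, the
worst-case kernel, the KL chain rule, Pinsker's inequality, and the separate proof
of pessimism. For the lower bound, one hard family and a swap of two tied actions
replace two families, their decoders, and a reduction to a single-state problem.
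The same proofs show that the safety term scales with the allowed violation
probability.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Safety in reinforcement learning (RL) is most often expressed as a bound on
expected cumulative cost \citep{Altman}. When rare failures are the concern, it is
more natural to bound their probability. A chance-constrained Markov decision
process (CCMDP) asks for the best policy among those with
\[
\Prob_\pi\Bigl(\sum\nolimits_{t\ge0}\gamma^tc(s_t,a_t)>d\Bigr)\le\delta .
\]
The main result of Lu and Yi \citep[Theorems~1 and~2]{LuYi} concerns tabular
problems in which each state--action pair has a bounded number of successors. It
says that
\[
\widetilde\Theta\!\left(|\Sset||\Aset|
\left[\frac1{(1-\gamma)^3\eps^2}+\frac1{(1-\gamma)\rho^2}\right]\right)
\]
generative-model samples are necessary and sufficient to find a safe policy whose
return is within $\eps$ of the best policy that passes a rounded safety test with
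margin $\rho$.

The difficulty is the accumulation of error. Each estimated transition row is off
by about $n^{-1/2}$ after $n$ samples. Adding absolute errors over $H$ Bellman
backups gives $H/\sqrt n$, whereas the theorem needs $\sqrt{H/n}$. Lu and Yi
obtain the latter by passing from Bellman tables to laws of whole trajectories.
We observe that the naive induction already gives it, once the error in a table
entry is measured in squared Hellinger distance. Appendix~\ref{app:related}
discusses earlier work and the origin of each ingredient. Our contributions are
the following.

\paragraph{One induction for the upper bound.}
A three-line inequality (Lemma~\ref{lem:average}) controls a single Bellman
backup, with or without a supremum over a confidence set. Iterating it gives the
safety of the output, the feasibility of the comparator, and the accuracy of the
estimated return. The algorithm and the assumptions of \citep{LuYi} are unchanged.

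\paragraph{One hard family for the lower bound.}
We derive both terms of the lower bound from one survival probability. We then
give the good action at a state an identical twin. By symmetry, the learner plays
the original action at most half of the time. By the same one-step inequality, it
can do better without the twin only by sampling many rows many times.

\paragraph{Sharp dependence on the risk level.}
Hellinger distance controls square roots of probabilities. As a by-product, the
safety term improves to $\delta(1-\gamma)^{-1}\rho^{-2}$, and our hard family
shows that this is the right order.

\section{Chance-Constrained Markov Decision Processes}
\label{sec:problem}

We work in the model of \citep{LuYi}. The state and action spaces $\Sset,\Aset$
are finite, and the kernel $P$ has unknown rows $P_{s,a}\in\Delta(\Sset)$. The
learner knows the discount $\gamma\in(0,1)$, the initial law $\mu$, the reward
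$r:\Sset\times\Aset\to[0,1]$, and, for each $i\in[m]$, a cost
$c_i:\Sset\times\Aset\to[0,1]$, a budget $d_i$, and a risk level
$\delta_i\in[0,1]$. Put $\dmax=\max_i\delta_i$. Policies may depend on the
history. The return and violation probabilities of $\pi$ are
\[
J_P(\pi)=\E_{P,\pi,\mu}\sum_{t\ge0}\gamma^tr(s_t,a_t),
\qquad
q_{P,i}(\pi)=\Prob_{P,\pi,\mu}\Bigl(\sum_{t\ge0}\gamma^tc_i(s_t,a_t)>d_i\Bigr).
\]
We call $\pi$ \emph{safe} if $q_{P,i}(\pi)\le\delta_i$ for all $i$. A query
$(s,a)$ to the generative model returns a fresh sample from $P_{s,a}$.

\section{Stability of Bellman Certificates}
\label{sec:certificates}

We first recall the finite tables of \citep{LuYi}, and then state how they
respond to a change in the transition rows.

\subsection{Rounded Budgets and Bellman Tables}

Given an accuracy $\eps>0$, set
\[
\eta=\min\Bigl\{\frac\eps8,\frac{1-\gamma}{128}\Bigr\},
\qquad
H=\Bigl\lceil\frac{\log(1/((1-\gamma)\eta))}{1-\gamma}\Bigr\rceil,
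\qquad\text{so that}\qquad
\frac{\gamma^H}{1-\gamma}\le\eta .
\]
The rounded budget $b_t\in\mathbb Z^m$ starts at $b^0$ and follows
$b_{t+1}=B_t(s_t,a_t,b_t)$, where
\[
b^0_i=\max\bigl\{-1,\lfloor(d_i-\eta)/\eta\rfloor\bigr\},
\qquad
B_t(s,a,b)_i=\max\bigl\{-1,\,b_i-\lceil\gamma^tc_i(s,a)/\eta\rceil\bigr\}.
\]
If $b_{i,H}\ge0$, the first $H$ discounted costs total at most
$\eta b_i^0\le d_i-\eta$, and the later ones total at most $\eta$. Therefore
\begin{equation}
q_{P,i}(\pi)\le q^{\rm rnd}_{P,i}(\pi):=\Prob_{P,\pi,\mu}(b_{i,H}<0).
\label{eq:rounding}
\end{equation}
The class $\Pi_{H,\eta}$ consists of the deterministic policies that play
$a_t=\pi_t(s_t,b_t)$ for $t<H$ and a common, fixed rule afterwards.

\begin{definition}[Bellman tables]
\label{def:tables}
Let $\Qset=(\Qset_{s,a})$ be a family of nonempty subsets of $\Delta(\Sset)$; a
kernel counts as a family of singletons. Fix $\pi\in\Pi_{H,\eta}$ and $i\in[m]$.
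Start from $U_H(s,b)=\mathbb I\{b_i<0\}$ and $W_H=0$. For $t<H$, with
$a=\pi_t(s,b)$ and $b'=B_t(s,a,b)$, put
\begin{align*}
U_t(s,b)&=\sup\nolimits_{p\in\Qset_{s,a}}p^\top U_{t+1}(\cdot,b'),\\
W_t(s,b)&=(1-\gamma)\,r(s,a)
+\gamma\sup\nolimits_{p\in\Qset_{s,a}}p^\top W_{t+1}(\cdot,b').
\end{align*}
All entries lie in $[0,1]$. Write $q_i^{\Qset}(\pi)=\mu^\top U_0(\cdot,b^0)$ and
$w^{\Qset}(\pi)=\mu^\top W_0(\cdot,b^0)$.
\end{definition}

For $\Qset=P$, this is ordinary policy evaluation on the Markov chain
$(s_t,b_t)$, truncated at time $H$. Thus
\begin{equation}
q_i^P(\pi)=q^{\rm rnd}_{P,i}(\pi),
\qquad
0\le J_P(\pi)-\frac{w^P(\pi)}{1-\gamma}\le\eta .
\label{eq:evaluation}
\end{equation}

\subsection{A One-Step Hellinger Inequality}

The squared Hellinger distance between probability vectors is
\[
\hel(p,p')=\frac12\sum\nolimits_j\Bigl(\sqrt{p_j}-\sqrt{p'_j}\Bigr)^2
=1-\sum\nolimits_j\sqrt{p_jp'_j}\ \in[0,1].
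\]
For numbers $x,y\in[0,1]$, let $\hel(x,y)$ be its value at $(x,1-x)$ and
$(y,1-y)$. We have
\begin{equation}
\tfrac12|x-y|\le|\sqrt x-\sqrt y|\le\sqrt{2\hel(x,y)},
\qquad
2\hel(p,p')\le\KL(p\|p').
\label{eq:basic}
\end{equation}
The last bound is $1-z\le-\log z$ at $z=(p'_j/p_j)^{1/2}$, averaged under $p$.

\begin{lemma}[Averaging]
\label{lem:average}
For probability vectors $p,p'\in\mathbb R^k$ and $u,v\in[0,1]^k$,
\[
\hel(p^\top u,\,p'^\top v)\le\hel(p,p')+\max\nolimits_j\hel(u_j,v_j).
\]
\end{lemma}

\begin{proposition}[Stability of Bellman tables]
\label{prop:stability}
Let $\widehat P$ be a kernel such that $\hel(\widehat P_{s,a},p)\le\omega$ for all
$(s,a)$ and $p\in\Qset_{s,a}$. Then, for every $\pi\in\Pi_{H,\eta}$ and $i\in[m]$,
\[
\hel\bigl(q_i^{\widehat P}(\pi),q_i^{\Qset}(\pi)\bigr)\le H\omega,
\qquad
\hel\bigl(w^{\widehat P}(\pi),w^{\Qset}(\pi)\bigr)\le H\omega .
\]
\end{proposition}

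Both are proved in Appendix~\ref{app:stability}. The proposition is
deterministic, so it also applies to a policy chosen after seeing the data.

\section{Model-Based Learning with Stable Certificates}
\label{sec:learning}

\subsection{The Bellman-Certified Learner}
\label{sec:algorithm}

The learner is Algorithm~1 of \citep{LuYi}. Its parameters are a sample budget
$D$, a support bound $d_0$, a margin $\rho$, a confidence level $\zeta$, and a
solver gap $\xi$.

\paragraph{Model estimation.}
Query each row $n=\lfloor D/(|\Sset||\Aset|)\rfloor$ times. Form the empirical
kernel $\widehat P$ and the family $\Cset$ of confidence sets
\[
\Cset_{s,a}=\{p\in\Delta(\Sset):\KL(\widehat P_{s,a}\|p)\le\kappa_n\},
\qquad
\kappa_n=\frac{(d_0-1)\log(n+1)+\log(|\Sset||\Aset|/\zeta)}{n}.
\]

\paragraph{Policy evaluation.}
The certificate of $\pi$ is $\overline q_i(\pi)=q_i^{\Cset}(\pi)$, and its
estimated return is $\widehat J(\pi)=w^{\widehat P}(\pi)/(1-\gamma)$.

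\paragraph{Certified planning.}
Let $\Pi_{\mathcal O}\subseteq\Pi_{H,\eta}$ be a fixed class. Call
$\pi\in\Pi_{\mathcal O}$ \emph{certified} if
$\overline q_i(\pi)\le\delta_i-3\rho/4$ for all $i$. If no policy is certified,
output \textsc{unresolved}. Otherwise output the policy $\widehat\pi$ supplied by
the planner below.

\begin{assumption}[Support bound and planner]
\label{ass:planning}
Each row of $P$ has at most $d_0$ nonzero entries, where $d_0\ge2$ is known. When
certified policies exist, the planner finds a certified $\widehat\pi$ with
$\widehat J(\widehat\pi)\ge\widehat J(\pi)-\xi$ for every certified $\pi$.
\end{assumption}

\subsection{Sample Complexity Guarantees}

As in \citep{LuYi}, the benchmark is
\[
V_\rho^\star=\max\bigl\{J_P(\pi):\pi\in\Pi_{\mathcal O},\
q^{\rm rnd}_{P,i}(\pi)\le\delta_i-\rho\text{ for all }i\bigr\}.
\]
We call the instance \emph{$\rho$-feasible} if this set is nonempty. The two
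theorems are proved in Appendices~\ref{app:upper} and~\ref{app:lower}.

\begin{theorem}[Upper bound]
\label{thm:upper}
Let $\eps,\zeta\in(0,1)$, $\rho\in(0,1]$, and $\xi\ge0$. Consider a
$\rho$-feasible instance under Assumption~\ref{ass:planning}, and let
\begin{equation}
D\ge Cd_0|\Sset||\Aset|
\left(\frac1{(1-\gamma)^3\eps^2}+\frac{\dmax}{(1-\gamma)\rho^2}\right)
\log^2\!\left(\frac{8d_0|\Sset||\Aset|}{\zeta\eps\rho(1-\gamma)}\right),
\label{eq:budget}
\end{equation}
where $C=30000$. With probability at least $1-\zeta$, the learner of
Section~\ref{sec:algorithm} outputs a safe policy $\widehat\pi$ with
$J_P(\widehat\pi)\ge V_\rho^\star-\eps-\xi$.
\end{theorem}

\begin{theorem}[Lower bound]
\label{thm:lower}
Put $c_0=1/640$. Let $d_0\ge2$, $|\Sset|\ge4$, $|\Aset|\ge2$,
$\gamma\in[1/2,1)$, $0<\eps<c_0/(1-\gamma)$, $0<\rho<c_0$, and
$\Pi_{\mathcal O}=\Pi_{H,\eta}$. Consider an adaptive, randomized learner whose
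output is a deterministic, possibly history-dependent policy. Suppose that, on
each $\rho$-feasible instance with one constraint and at most $d_0$ successors per
row, the output is with probability at least $2/3$ both safe and of return at
least $V_\rho^\star-\eps$. Then its worst-case expected number $D$ of queries
obeys
\[
D\ge c|\Sset||\Aset|
\left(\frac1{(1-\gamma)^3\eps^2}+\frac1{(1-\gamma)\rho^2}\right),
\]
where $c>0$ is universal. If the guarantee is required only at one risk level
$\delta\in[2\rho,1/16]$, we still have
$D\ge c|\Sset||\Aset|\,\delta/((1-\gamma)\rho^2)$.
\end{theorem}

Since $\dmax\le1$, these statements contain Theorems~1 and~2 of \citep{LuYi}.

\paragraph{Comparison with the earlier upper-bound proof.}
The only earlier proofs we know are those in \citep{LuYi}. There, a monotonicity
induction shows that the certificate dominates the true violation probability.
The certificate is next realized as a probability under a maximizing
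nonstationary kernel on the augmented state space. The KL chain rule and
Pinsker's inequality are then applied to two pairs of trajectory laws. The two
short paragraphs of Appendix~\ref{app:stability} replace all of this and rely only
on Cauchy--Schwarz. We keep the rounding bound \eqref{eq:rounding}, the coverage of
the true rows, and the usual comparison with an optimal policy.

\paragraph{Comparison with the earlier lower-bound proof.}
The saving is larger here. Lu and Yi treat reward and safety with separate
families. Each needs a loss estimate, a majority decoder, and a simulation that
reduces it to one state; a further lemma solves the one-state problem. We use one
family and one loss estimate, with no decoder or simulation, and the testing step
is Lemma~\ref{lem:average} again.

\section{Conclusion}

Measured in squared Hellinger distance, errors in Bellman tables accumulate at
most additively. This gives the optimal rate for Bellman-certified learning. The
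same fact, applied to the learner's queries and combined with a symmetry, gives
the matching lower bound.

\paragraph{Limitations and Future Directions.}
Theorem~\ref{thm:upper} inherits the planning oracle and the factor $d_0$ from
\citep{LuYi}. We do not know whether that factor can be removed, and we have not
optimized constants. The separate model-free theorem of \citep{LuYi} is not
treated here.

\appendix

\section*{Roadmap for the appendix}
\begin{itemize}
\item Appendix~\ref{app:related} reviews earlier work and credits the ideas we use.
\item Appendix~\ref{app:stability} proves the averaging lemma and iterates it.
\item Appendix~\ref{app:upper} deduces the upper bound.
\item Appendix~\ref{app:lower} deduces the lower bound.
\end{itemize}

\section{Related Work}
\label{app:related}

The citations below give credit; the proofs do not rely on any of them.

\paragraph{Chance-Constrained MDPs and Model-Based Learning.}
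Deterministic policy learning in CCMDPs was studied by Yi, Lu, and Wu
\citep{YiLuWu}. The certificates, the algorithm, and both theorems, apart from the
dependence on the risk level, are due to Lu and Yi \citep{LuYi}. Our hard family is
their safety family equipped with the rewards of their reward family, with
different constants. Like them, we cover the true rows by the method of types
\citep[Chapter~11]{CoverThomas}. For unconstrained MDPs, the rate
$(1-\gamma)^{-3}\eps^{-2}$ is known without any support bound; see
\citep{Azar,ZurekChen}.

\paragraph{Hellinger Distance in RL.}
Our induction has the form of the simulation lemma \citep{KearnsSingh}. The
inequality behind Lemma~\ref{lem:average} is classical: it is a commuting case of
the strong concavity of fidelity \citep[Section~9.2]{NielsenChuang}. It is also a
one-step counterpart of Hellinger subadditivity for joint laws
\citep{DaskalakisPan,Foster}. Closest in spirit, Ayoub et al.\ \citep{Ayoub} compare
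value functions in Hellinger distance, prove that the Bellman operator of a fixed
kernel contracts it, and obtain small-cost bounds. Our factor $\dmax$ is a gain of
that kind. Wang et al.\ \citep{Wang} turn Hellinger errors of a learned kernel into
value errors through variance estimates. What we add is the direct comparison of
tables built from different, possibly set-valued, rows.

\paragraph{Lower Bounds by Symmetry.}
Comparing a suboptimal arm with a copy of an optimal one is an idea from the
bandit literature. It underlies the relative lower bound of Garivier, M\'enard, and
Stoltz \citep{Garivier}. Simchowitz, Jamieson, and Recht \citep{Simchowitz} combine
a swap of two arms with a cap on the number of pulls; see also \citep{ChenLiQiao}.
We apply this idea to all states at once, averaging over coordinates as in
Assouad's method.

\section{Proofs of Lemma~\ref{lem:average} and Proposition~\ref{prop:stability}}
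\label{app:stability}

\begin{proof}[Proof of Lemma~\ref{lem:average}]
Let $\beta=\max_j\hel(u_j,v_j)$. Apply Cauchy--Schwarz to each square root:
\begin{align*}
1-\hel(p^\top u,p'^\top v)
&=\sqrt{(p^\top u)(p'^\top v)}
 +\sqrt{(p^\top(\mathbf 1-u))(p'^\top(\mathbf 1-v))}\\
&\ge\sum\nolimits_j\sqrt{p_jp'_j}\,
 \Bigl(\sqrt{u_jv_j}+\sqrt{(1-u_j)(1-v_j)}\Bigr)\\
&\ge\bigl(1-\hel(p,p')\bigr)(1-\beta)\ \ge\ 1-\hel(p,p')-\beta .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stability}]
The tables for $\widehat P$ and $\Qset$ agree at time $H$. Suppose corresponding
entries have $\hel\le\beta$ at time $t+1$. By Lemma~\ref{lem:average}, their
averages under $\widehat P_{s,a}$ and under any $p\in\Qset_{s,a}$ have
$\hel\le\beta+\omega$. This passes to the supremum over $p$, because $\hel$ is
continuous. Mixing in $r(s,a)$ with weights $(1-\gamma,\gamma)$ adds nothing, by
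the lemma with equal weights. So entries at time $t$ have $\hel\le\beta+\omega$,
and those at time $0$ have $\hel\le H\omega$. Averaging under $\mu$ again adds
nothing.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

We cover the true rows and then read the theorem off
Proposition~\ref{prop:stability}. The sample budget enters only through the
following bound, checked in Step~3:
\begin{equation}
e_n:=\sqrt{H\kappa_n}\le
\frac1{16}\min\Bigl\{(1-\gamma)\eps,\ \frac{\rho}{\sqrt{\dmax}}\Bigr\}.
\label{eq:radius}
\end{equation}
Note that $\rho$-feasibility forces $\delta_i\ge\rho>0$ for all $i$.

\step{Step 1: Cover the true rows.}
The empirical law of $n$ samples from $P_{s,a}$ takes at most $(n+1)^{d_0-1}$
values $\nu$. The probability of the value $\nu$ is $e^{-n\KL(\nu\|P_{s,a})}$ times
its probability under sampling from $\nu$ itself, which is at most one. Hence
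\[
\Prob(P_{s,a}\notin\Cset_{s,a})\le(n+1)^{d_0-1}e^{-n\kappa_n}
=\zeta/(|\Sset||\Aset|).
\]
With probability at least $1-\zeta$, every true row lies in its confidence set.
Assume this from now on.

\step{Step 2: Read off safety and optimality.}
By \eqref{eq:basic}, Proposition~\ref{prop:stability} applies with
$\omega=\kappa_n/2$ to both $\Qset=\Cset$ and $\Qset=P$. With
\eqref{eq:evaluation}, \eqref{eq:basic}, and \eqref{eq:radius}, it gives for all
$\pi\in\Pi_{H,\eta}$ and $i\in[m]$
\[
\Bigl|\sqrt{\overline q_i(\pi)}-\sqrt{q^{\rm rnd}_{P,i}(\pi)}\Bigr|
\le2e_n\le\frac{\rho}{8\sqrt{\dmax}},
\qquad
|\widehat J(\pi)-J_P(\pi)|\le\frac{2e_n}{1-\gamma}+\eta\le\frac\eps4 .
\]
For $0\le x\le\dmax-\rho/4$, we have
$\sqrt{x+\rho/4}-\sqrt x\ge\rho/(8\sqrt{\dmax})$. So if one of
$\overline q_i(\pi)$ and $q^{\rm rnd}_{P,i}(\pi)$ is at most $x$, the other is at
most $x+\rho/4$.

Taking $x=\delta_i-\rho$ shows that a policy $\pi^\star$ attaining $V_\rho^\star$
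is certified, so the learner outputs a policy $\widehat\pi$. Taking
$x=\delta_i-3\rho/4$ gives $q^{\rm rnd}_{P,i}(\widehat\pi)\le\delta_i-\rho/2$, so
$\widehat\pi$ is safe by \eqref{eq:rounding}. Finally,
\[
J_P(\widehat\pi)\ge\widehat J(\widehat\pi)-\eps/4
\ge\widehat J(\pi^\star)-\xi-\eps/4\ge V_\rho^\star-\xi-\eps/2 .
\]

\step{Step 3: Check the sample size.}
Write \eqref{eq:budget} as $D\ge Cd_0|\Sset||\Aset|X\ell^2$, where $X\ge1$ is the
sum in parentheses and $\ell\ge1$ is the logarithm. Then
$n\ge n_0:=Cd_0X\ell^2/2$. From $d_0X\le e^{3\ell}$ and $\ell^2\le e^\ell$ we get
$n_0+1\le Ce^{4\ell}$. From $\eta\ge\eps(1-\gamma)/128$ we get
$H\le3\ell/(1-\gamma)$. Since $\kappa_n$ decreases in $n$,
\[
H\kappa_n\le\frac{3\ell}{1-\gamma}\cdot\frac{d_0(\log C+5\ell)}{n_0}
\le\frac{6(5+\log C)}{C(1-\gamma)X}\le\frac1{256(1-\gamma)X}.
\]
This implies \eqref{eq:radius}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}
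\label{app:lower}

We build one family, show that a successful policy mostly plays good actions, and
then give a good action a twin. We may assume $D<\infty$. Set
\[
\sigma=\min\{\rho,(1-\gamma)\eps\},
\qquad
\Delta=320(1-\gamma)\sigma\le\frac{1-\gamma}2,
\qquad
L=\Bigl\lfloor\frac1{2(1-\gamma)}\Bigr\rfloor,
\]
and let $p\in[(1+\gamma)/2,1)$, to be chosen at the end. Then $1\le L\le H$ and
$L\ge1/(4(1-\gamma))$. Also $p-\Delta\ge\gamma$, and
$\gamma^L\ge1-L(1-\gamma)\ge1/2$.

\step{Step 1: Build the family.}
The states are $x_1,\dots,x_M,f,z$ with $M=|\Sset|-2$, and $\mu$ is uniform on the
$x_j$. Each $x_j$ has at least one \emph{good} action. The process stays at $x_j$
with probability $p$ under a good action and $p-\Delta$ under any other; otherwise
it moves to $f$. Both $f$ and $z$ lead to $z$. The reward is $1$ at each $x_j$, the
cost is $1$ at $f$, and both vanish elsewhere. Take
\[
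d=\gamma^{L+1}+2\eta<\gamma^L,
\qquad
\delta=1-p^L+\rho\le\tfrac14+\rho .
\]
Only the set of good actions is unknown to the learner.

Let $\tau$ be the time of the visit to $f$, so the discounted cost is
$\gamma^\tau$. If $\tau\le L$, it exceeds $d$. If $\tau>L$, the rounded budget stays
nonnegative, since
$\lceil\gamma^\tau/\eta\rceil\le\lfloor\gamma^{L+1}/\eta\rfloor+1=b^0$. A policy
that plays good actions before time $H$ therefore has
$q_P^{\rm rnd}\le1-p^L=\delta-\rho$. So the instance is $\rho$-feasible, and
$V_\rho^\star\ge\sum_{t\ge0}(\gamma p)^t-\eta$.

\step{Step 2: Show that success requires good actions.}
For $\theta\in\Aset^M$, consider the instance whose only good action at $x_j$ is
$\theta_j$. Let $\pi$ be a safe deterministic policy with
$J_P(\pi)\ge V_\rho^\star-\eps$, and put $G=p^L-\Prob_\pi(\tau>L)$. Safety gives
$G\le\rho$. Moreover, $J_P(\pi)=\sum_t\gamma^t\Prob_\pi(\tau>t)$, where
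$\Prob_\pi(\tau>t)$ is at most $p^t$ for all $t$ and at most $p^{t-L}(p^L-G)$ for
$t\ge L$. Hence
\[
\eps+\eta\ge\sum_{t\ge0}(\gamma p)^t-J_P(\pi)
\ge\frac{\gamma^LG}{1-\gamma p}\ge\frac G{4(1-\gamma)} .
\]
Together these give $G\le5\sigma$.

Let $F_{j,a}$ be the fraction of the times $t<L$ at which $\pi$ plays $a$, along
the history that starts and stays at $x_j$. If $k$ of these $L$ actions are not
good, the probability of $\tau>L$ from $x_j$ falls short of $p^L$ by
\[
p^L-p^{L-k}(p-\Delta)^k\ge k\Delta\gamma^{L-1}\ge40\sigma k/L .
\]
Averaging over $j$ and using $G\le5\sigma$ yields
$M^{-1}\sum_jF_{j,\theta_j}\ge7/8$. From now on $F_{j,a}$ refers to the learner's
output, and $\E_\theta,\Prob_\theta$ to its run on instance $\theta$. For every
$\theta$,
\begin{equation}
\frac1M\sum_{j=1}^M\E_\theta F_{j,\theta_j}\ge\frac23\cdot\frac78=\frac7{12}.
\label{eq:success}
\end{equation}

\step{Step 3: Add a twin.}
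For $a\ne\theta_j$, let $\E_{\theta,j,a}$ refer to the instance obtained from
$\theta$ by also making $a$ good at $x_j$. Write $\operatorname{avg}$ for the
uniform average over such triples $(\theta,j,a)$. Exchanging $\theta_j$ and $a$
permutes the triples and leaves this instance unchanged. As
$F_{j,\theta_j}+F_{j,a}\le1$, it follows that
\begin{equation}
\operatorname{avg}\ \E_{\theta,j,a}F_{j,\theta_j}\le\tfrac12 .
\label{eq:twin}
\end{equation}
Adding the twin changes only the row $(x_j,a)$, and changes it by
\[
\omega:=\hel(p,p-\Delta)
\le\frac{\Delta^2}{8(p-\Delta)}+\frac{\Delta^2}{8(1-p)}
\le\frac{\Delta^2}{4(1-p)} .
\]
Let $N_{j,a}$ count the queries to this row. We claim that, for every $T>0$,
\begin{equation}
\E_\theta F_{j,\theta_j}\le
\E_{\theta,j,a}F_{j,\theta_j}+\sqrt{8T\omega}+\Prob_\theta(N_{j,a}>T).
\label{eq:one-row}
\end{equation}
To see this, fix the learner's random seed and an integer $K$. Let
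$Z=F_{j,\theta_j}$ if the learner halts within $K$ queries with $N_{j,a}\le T$, and
$Z=0$ otherwise. Take a transcript of at most $K$ queries, $k\le T$ of them to
$(x_j,a)$. Let $u,v$ be the means of $Z$ when the run continues from it in the two
instances. Then $\hel(u,v)\le(T-k)\omega$, by backward induction on the length.
Indeed, if the learner halts, or its next query exceeds one of the two caps, then
$u=v$. Otherwise $u$ and $v$ are averages over the next sample, and
Lemma~\ref{lem:average} adds $\omega$ for a query to $(x_j,a)$ and nothing for any
other. At the empty transcript, \eqref{eq:basic} gives $|u-v|\le\sqrt{8T\omega}$.
Averaging over the seed and letting $K\to\infty$ proves \eqref{eq:one-row}.

\step{Step 4: Count the queries.}
Choose $T$ so that $\sqrt{8T\omega}=1/24$. For each $\theta$, Markov's inequality
gives $\sum_{j,a}\Prob_\theta(N_{j,a}>T)\le D/T$. Average \eqref{eq:one-row} over
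the triples and use \eqref{eq:success} and \eqref{eq:twin}:
\[
\frac7{12}\le\frac12+\frac1{24}+\frac{D}{TM(|\Aset|-1)} .
\]
Since $M(|\Aset|-1)\ge|\Sset||\Aset|/4$, there is a universal $c'>0$ with
\begin{equation}
D\ge\frac{T|\Sset||\Aset|}{96}
\ge c'|\Sset||\Aset|\,\frac{1-p}{(1-\gamma)^2\sigma^2}.
\label{eq:final}
\end{equation}
The first assertion follows on taking $p=(1+\gamma)/2$, because
$2\sigma^{-2}\ge\rho^{-2}+(1-\gamma)^{-2}\eps^{-2}$.

For the second, note that $1-p^L\ge L(1-p)p^{L-1}\ge1/16$ at $p=(1+\gamma)/2$.
Given $\delta\in[2\rho,1/16]$, we can therefore choose $p\in[(1+\gamma)/2,1)$ with
$1-p^L=\delta-\rho$. Then $1-p\ge(\delta-\rho)/L\ge\delta(1-\gamma)$, and
\eqref{eq:final} with $\sigma\le\rho$ completes the proof.\hfill$\square$

\end{document}
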